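# Fair Coexistence with Hidden Terminals: When the Explore-Then-Commit Rate Is Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo, Zhang, Li and Krunz showed that an explore-then-commit algorithm learns a max-min fair schedule for $N$ coexisting links with regret $O(T^{2/3}(K\log T)^{1/3})$, where $K=2^N-1$. A central controller can improve this to $\tilde O(\sqrt{KT})$. We determine when the links can improve it on their own, using only their ACKs and carrier sensing. They can if the sensing graph is strongly connected. On every other sensing graph, once $T$ exceeds a constant multiple of $K\log T$, any worst-case guarantee that holds with probability $1-1/T$ is $\Omega(T^{2/3}(K\log T)^{1/3})$, and the worst-case expected regret is $\Omega(K^{1/3}T^{2/3})$. These bounds hold even when interference is reciprocal, that is, equally strong in both directions across every cut. With two links that nobody senses and $N\ge7$, the bound in expectation persists when each link knows its own success probabilities in advance. For reciprocal interference, we match the high-probability bound up to an absolute constant when LAA senses WiFi but WiFi does not sense LAA, and up to a factor $O(N^2)$ with no sensing at all.**

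***Index Terms*—Online learning, max-min fairness, hidden terminals, regret lower bound, implicit communication.**

## I. Introduction

LTE-LAA and WiFi links that share an unlicensed band can gain throughput by transmitting concurrently. Guo et al. [1] posed the problem of learning how often each of the $K=2^N-1$ sets of links should transmit so that the smallest throughput is maximized. Their Fair Probabilistic Explore-Then-Commit (FP-ETC) algorithm has regret
$$O\big(T^{2/3}(K\log T)^{1/3}\big).\tag{1}$$
The bound is stated in expectation, and its proof also gives it with probability at least $1-1/T$ for large $T$.

Networks of different technologies rarely share a controller, so [1, Remark 2] also describes a distributed implementation. The model in [1] assumes that every transmitter senses every other. However, as [1] notes, the energy detection thresholds are $-72$ dBm for LAA and $-62$ dBm for WiFi. When cross-technology signals arrive between these levels, LAA senses WiFi while WiFi does not sense LAA. We show that in this situation, for reciprocal interference, (1) is the optimal high-probability rate, including its dependence on $K$ and its logarithm.

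### A. Motivation

Consider one WiFi link and one LAA link. When both transmit, their success probabilities are $0.50$ and $0.25$. Each gains $0.01$ when the other is silent. The fair schedule silences WiFi in about $49\%$ of the rounds, which raises the minimum throughput from $0.250$ to $0.255$.

In a second network, the success probabilities are $0.50$ and $0.75$ and there is no interference. Here WiFi should never be silent.

A WiFi link that cannot sense LAA can tell these networks apart only through a shift of $0.01$ in its own ACK rate. The shift appears only when LAA is silent. Thus LAA, the weakest link in the first network, must give up on the order of $10^4$ rounds to ask for help. With $\epsilon$ in place of $0.01$, asking costs about $\epsilon^{-2}$ and not asking costs about $\epsilon T$. At $\epsilon=T^{-1/3}$, both costs equal $T^{2/3}$.

### B. Related Work and Challenges

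With a central controller, the problem is a bandit with a concave objective, and optimism gives regret $\tilde O(\sqrt{KT})$ [2]. The later algorithms FP-OFU [3] and EFP-MAB [4] improve on FP-ETC within the framework of [1].

Distributed learning has mostly been studied in the multi-player bandit model, where players choose channels and may collide. Players can communicate through deliberate collisions [5]. The work closest to ours is that of Shi and Shen [6], where a collision only lowers the mean reward. They use error-correcting codes and obtain regret of order $\sqrt{T\log T}$, assuming a known positive gap between the rewards with and without a collision. An unknown collision reward is treated in [7].

Square-root regret is also attainable without any communication [8], and against adversarial rewards without collision information [9]. The lower bounds in [10], [11] concern logarithmic factors and gap-dependent guarantees in models that rule out signalling. Max-min fair channel assignment is studied in [12], and joint actions with a common mean reward in [13].

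These results do not cover our problem. Each link observes only its own part of the objective, and the interference that must carry all signals can be arbitrarily weak. It may also be present only when one particular set of links transmits, in which case third parties must cooperate for a signal to pass.

Our reciprocity condition is a quantitative relative of the interdependence condition used by Marden, Young and Pao [14]. Its form is borrowed from the cut-balance condition of Hendrickx and Tsitsiklis [15]. That costly information leads to the exponent $2/3$ is familiar from feedback graphs [16]. The proof of Theorem 2 adapts the set-disjointness argument of Bar-Yossef et al. [17].

### C. Contributions

Let $\rho\ge1$ bound the asymmetry of the interference across any cut (Definition 2).

(1) For every sensing graph that is not strongly connected, we prove a regret lower bound of order $\min\{T,(\rho T)^{2/3}(K\log(1/\delta))^{1/3}\}$ at confidence $1-\delta$, provided $\delta\le1/16$ and $T\gtrsim K\log(1/\delta)$. Without the logarithm, the bound holds in expectation.

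(2) We show that offline training does not remove this cost. If $N\ge7$ and two links are sensed by nobody, the bound in expectation holds even when each link is told its own success probabilities.

(3) For known $\rho$ and $\delta\le1/T$, we give distributed versions of FP-ETC that match the high-probability bound. The gap is an absolute constant under one-way LAA/WiFi sensing, and $O(N^2)=O(\log^2K)$ on every other graph that is not strongly connected.

(4) We show that both hypotheses matter. Strongly connected graphs allow square-root regret in $T$. On all other graphs, the worst-case regret is linear if reciprocity is dropped.

## II. System Model and Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$ be the set of links, with $N\ge2$. In round $t$ each link transmits or stays silent. The transmitting links form the concurrent transmission set (CTS) $S_t$, which may be empty. Link $l$ then receives an ACK indicator $r(S_t,l,t)\in\{0,1\}$.

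Given the past, the law of the ACK vector depends only on $S_t$. Its means are $g(S_t,l)$, with $g(S,l)=0$ for $l\notin S$. We call $g$ the *instance*. Our lower bounds use ACKs that are independent across links, and our upper bounds allow any dependence.

**Definition 1 (Sensing Graph).** *The sensing graph $H$ has an arc $j\to l$ if link $l$ learns after each round whether link $j$ transmitted. In a distributed algorithm, the decisions of a link depend only on its own past ACKs, on what it has sensed, and on a shared random seed. A deaf set is a nonempty proper subset of $\mathcal N$ that no arc enters.*

Links share a clock and know their indices, $H$, $T$, and the parameters $\rho$ and $\delta$. The graph $H$ has a deaf set exactly when it is not strongly connected.

*One-way sensing* is the case where $\mathcal N$ is split into nonempty sets $A$ (WiFi) and $B$ (LAA). Each link in $A$ senses exactly the other links in $A$, and each link in $B$ senses all other links.

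*Remark 1:* If $A$ is deaf, induction on $t$ shows that $S_t\cap A$ is a function of the seed and the earlier ACKs of the links in $A$. Theorem 1 uses only this property. It therefore also covers listen-before-talk within a round and arbitrary messages along the arcs of $H$.

**Definition 2 (Reciprocity).** *For $U\subseteq\mathcal N$, the interference that $U$ receives from outside is*
$$\Delta(U)=\max\big\{|g(S,l)-g(S',l)|:\ l\in U,\ S\cap U=S'\cap U\big\},$$
*with $\Delta(\emptyset)=0$. An instance is $\rho$-reciprocal if $\Delta(\mathcal N\setminus U)\le\rho\,\Delta(U)$ for all $U$. It is monotone if $g(S,l)\ge g(S',l)$ whenever $l\in S\subseteq S'$.*

Let $v^*=\max_{\mathbf p}\min_l\sum_Sp_S\,g(S,l)$, where $\mathbf p$ ranges over distributions on CTSes, and let $\mathbf p^*$ attain the maximum. The regret of [1] is
$$R_T=\min_l\sum_{t=1}^Tr(b_t,l,t)-\min_l\sum_{t=1}^Tr(S_t,l,t),$$
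where $b_1,\dots,b_T$ are drawn i.i.d. from $\mathbf p^*$. In the proofs we work with
$$\bar R_T=Tv^*-\min_l\sum_{t=1}^Tg(S_t,l).$$
This quantity is nonnegative, since the empirical distribution of the $S_t$ has value at most $v^*$. Our rates are expressed through
$$\Gamma(x)=\min\big\{T,\ x^{1/3}(\rho T)^{2/3}\big\}.$$
Logarithms are natural unless marked otherwise. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants.

**Lemma 1.** *For every algorithm, every instance and every $\alpha\in(0,1)$,*
$$\Pr\Big(|R_T-\bar R_T|>\sqrt{2T\log(4N/\alpha)}\Big)\le\alpha,\qquad \mathbb E|R_T-\bar R_T|\le\sqrt{2T\log(2N)}.$$
*Moreover, if $x\ge\lambda\ge1$, $\kappa\ge1$ and $T\ge\kappa K\lambda$, then*
$$\sqrt{2T(\lambda+\log 8N)}\le3\kappa^{-1/6}\,\Gamma(x).\tag{2}$$

The proof is in Section VII-A.

## III. Lower Bounds on Regret

Throughout this section, $c>0$ is a sufficiently small absolute constant and $\kappa$ is a sufficiently large one.

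### A. The Cost of a Deaf Set

**Theorem 1.** *Suppose that $H$ is not strongly connected. Fix $\rho\ge1$ and any distributed algorithm.*

*(a) If $\delta\le1/16$ and $T\ge\kappa K\log(1/\delta)$, some $\rho$-reciprocal instance satisfies*
$$\Pr\big(R_T\ge c\,\Gamma(K\log(1/\delta))\big)>\delta.$$

*(b) If $T\ge\kappa K$, some $\rho$-reciprocal instance satisfies $\mathbb E[R_T]\ge c\,\Gamma(K)$.*

*(c) If $H$ has a deaf set of size $n$, both statements hold for instances that are also monotone, with $K$ replaced by $\binom{n-1}{\lfloor n/2\rfloor}$ inside $\Gamma$.*

*Proof outline:* A link $w$ in the deaf set should yield if the outside links are weak, and should not yield otherwise. The outside links affect $w$ at only one unknown CTS, in which a weak link must be silent. Small regret limits the number of such silent rounds, and these rounds must be spread over $\Omega(K)$ candidates. A change of measure then bounds from below the probability of missing the right one. The details are in Section VII-B.

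*Remark 2:* If some link is sensed by nobody, we may take $n=N-1$, and the binomial coefficient in (c) is $\Omega(K/\sqrt N)$.

For $N=2$, the hard instances occur under Rayleigh fading with capture threshold $\theta$. In that model, $g(\{l\},l)=e^{-\theta/\mathrm{SNR}_l}$ and $g(\{1,2\},l)=g(\{l\},l)/(1+\theta\,\mathrm{INR}_l/\mathrm{SNR}_l)$. Suitable mean signal-to-noise and interference-to-noise ratios therefore realize every monotone two-link instance with success probabilities in $(0,1)$.

### B. Offline Training Does Not Remove the Cost

In Theorem 1, the factor $K^{1/3}$ comes from searching for a CTS that can carry a signal. The same factor appears when the signalling paths are known and no link has anything to learn about its own channel.

**Theorem 2.** *Let $N\ge7$, $\rho\ge1$ and $T\ge\kappa K$. Suppose that two links have no outgoing arcs in $H$. Even if every link $l$ is given the table $g(\cdot,l)$ before the first round, every distributed algorithm has $\mathbb E[R_T]\ge c\,\Gamma(K)$ on some $\rho$-reciprocal instance.*

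*Proof outline:* Each hidden link has a private list of configurations of the other links that benefit it. Small regret requires finding the one configuration on both lists. This takes $\Omega(K)$ bits of information, while each round that a hidden link sacrifices conveys only $O(\epsilon^2)$ bits. The details are in Section VII-C.

### C. Reciprocity Cannot Be Dropped

**Theorem 3.** *Let $H$ have $q$ strongly connected components, and let $\mu\in(0,1)$. There are $q$ monotone instances, each with $v^*>0$, such that for every $T$ and every distributed algorithm, one of them satisfies*
$$\mathbb E\Big[\min_l\sum_tr(S_t,l,t)\Big]\le\frac{Tv^*}{q(1-\mu)}.$$

For $q\ge2$ and $\mu=1/4$, this makes the worst-case regret linear in $T$. The proof is in Section VII-D.

## IV. Distributed Explore-Then-Commit Algorithm

We now give a deterministic algorithm that uses no sensing. Each link first finds out whose interference it can detect. Links that can reach each other through detectable interference form a group, exchange their estimates, and commit to a fair schedule for the group.

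Fix $\delta\le1/T$ and an accuracy $\eta\in(0,1]$. Put $L=\lceil\log_2(1/\delta)\rceil$ and $m=2\lceil20L/\eta^2\rceil$. A *packet* is a message with at most $2^L$ possible values. It is represented by a codeword $\mathbf c\in\{0,1\}^m$ from Lemma 2 below.

A *frame* consists of $m2^N$ rounds, indexed by pairs $(W,s)$ with $W\subseteq\mathcal N$ and $1\le s\le m$. By default, a link transmits in round $(W,s)$ exactly when it belongs to $W$. A link that is *sending* $\mathbf c$ instead transmits exactly when $c_s=1$.

---

**Algorithm 1** Distributed FP-ETC

1. **Explore.** Run one frame with the default behavior. Link $l$ records its empirical means $\hat g(W,l)$.

2. **Detect.** For each $j\ne l$, link $l$ looks for a set $W$ with $l\in W$, $j\notin W$ and $|\hat g(W\cup\{j\},l)-\hat g(W,l)|\ge3\eta$. If one exists, it declares an edge $j\to l$. It stores one such set as the *context* $W_{jl}$, together with the sign of the difference. Let $G$ be the graph of declared edges.

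3. **Discover.** Make $N$ sweeps, each with one frame per triple $(j,i,i')\in\mathcal N^3$.
   - Link $j$ sends $W_{ii'}$ if it knows this context, and $\emptyset$ otherwise.
   - Each $l$ with an edge $j\to l$ decodes from the rounds with $W=W_{jl}$.

   Each link $u$ then computes its strongly connected component $C(u)$ in the graph of edges known to it.

4. **Share.** Make $N$ sweeps, each with one frame per triple $(j,l,i)\in\mathcal N^3$. Link $u$ *joins* the frame if $j,l,i\in C(u)$ and $j\to l$ is an edge. Write $C$ for this component.
   - Links that do not join follow the default.
   - Joining links other than $j$ transmit exactly when they belong to $W_{jl}$.
   - In the rounds $(W,\cdot)$, link $j$ sends the count $m\hat g(W\cap C,i)$, or "unknown".
   - For each $V\subseteq C$, link $l$ decodes the count for $V$ from the rounds with $W=V\cup(W_{jl}\setminus C)$.

5. **Commit.** Let $T'$ rounds remain. Using a common tie-breaking rule, each group $C$ computes a distribution $\hat{\mathbf p}$ on subsets of $C$ that maximizes $\min_{l\in C}\sum_{V\subseteq C}p_V\,\hat g(V,l)$. In a fixed order, it plays each $V$ for $\lfloor T'\hat p_V\rfloor$ rounds. It is silent in any rounds left over.

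---

*Remark 3:* Step 4 avoids a cost of order $K^2$. The links outside $C$ may never learn which context $C$ needs. By following the default, they still supply that context for $2^{|C|}$ values of $W$ in every frame. This is exactly the number of counts that must be sent for link $i$.

### A. Signalling and Approximation Bounds

**Lemma 2.** *There is a code of $2^L$ words in $\{0,1\}^m$ with the following property. Suppose that $|g(S^1,l)-g(S^0,l)|\ge\eta$ and that link $l$ knows the sign of this difference. If the CTSes $S^{c_1},\dots,S^{c_m}$ are played for a codeword $\mathbf c$, then link $l$ recovers $\mathbf c$ from its ACKs with probability at least $1-\delta^6$.*

**Lemma 3.** *Suppose that the instance is $\rho$-reciprocal and that Steps 1–4 fit in $T$ rounds. With probability at least $1-\delta/2$, the following holds for every strongly connected component $C$ of $G$. Every link in $C$ knows $C$ and all $\hat g(V,i)$ with $V\subseteq C$ and $i\in C$. Moreover,*
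$$|g(S,l)-\hat g(S\cap C,l)|\le11\rho N\eta\qquad\text{for all }l\in C,\ S\subseteq\mathcal N.$$

*Proof outline:* Lemma 2 follows from a constant-weight code and the Hoeffding inequality. For Lemma 3, a set that no edge of $G$ enters receives little interference, so by reciprocity it also causes little. Every component is the difference of two such sets. Both proofs are in Section VII-E.

### B. Upper Bound on Regret

**Theorem 4.** *Let $T\ge3$, $\delta\le1/T$ and $\rho\ge1$. There are deterministic distributed algorithms with the following guarantees, each holding with probability at least $1-\delta$ on every $\rho$-reciprocal instance.*

*(a) For any sensing graph, including the empty graph, $R_T\le O\big(N^2\,\Gamma(K\log(1/\delta))\big)$.*

*(b) Under one-way sensing, $R_T\le O\big(\Gamma(K\log(1/\delta))\big)$.*

*Proof outline:* In (a), Steps 1–4 take $O(N^4KL/\eta^2)$ rounds, and each later round loses $O(\rho N\eta)$. In (b), the LAA links collect all estimates by sensing and need only one frame to return the schedule. The details are in Section VII-F.

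Since $R_T\le T$, taking $\delta=1/T$ also gives bounds in expectation. Theorems 1 and 4 together yield the following.

**Corollary 1.** *Under one-way sensing, with $T\ge16$ and $T\ge\kappa K\log T$, the smallest regret bound that a distributed algorithm can guarantee with probability $1-1/T$ on all $\rho$-reciprocal instances is*
$$\Theta\Big(\min\big\{T,\ (\rho T)^{2/3}(K\log T)^{1/3}\big\}\Big).$$
*For $\rho=1$, this is the rate (1) of FP-ETC.*

## V. Strongly Connected Sensing Graphs

When $H$ is strongly connected, the links can exchange bits without noise by switching on and off. The next statement completes the classification. It combines three known ideas: optimism [2], implicit communication [5], and updating only when a sample count doubles [18].

**Theorem 5.** *Let $H$ be strongly connected, $T\ge3$ and $\delta\le1/T$. There is a distributed algorithm such that, on every instance, with probability at least $1-\delta$,*
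$$R_T\le O\big(\sqrt{KT\log(1/\delta)}+N^2K\log^2T\big).$$

The proof is in Section VII-G. Thus, for fixed $N$ and $\rho$, the exponent $2/3$ can be improved on the class of $\rho$-reciprocal instances if and only if the sensing graph is strongly connected.

## VI. Conclusions and Future Work

We determined how far the guarantee of FP-ETC can be improved by links that observe only ACKs and carrier sensing. For reciprocal interference, the answer depends on whether the sensing graph is strongly connected. Under one-way LAA/WiFi sensing, the rate (1) is the optimal high-probability rate up to an absolute constant.

Two gaps remain. For general graphs that are not strongly connected, our bounds differ by a factor $O(N^2)$. In expectation, they differ by a further factor $(\log T)^{1/3}$. It would also be useful to know what changes when links observe SINR measurements in addition to ACKs.

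## VII. Appendix

### A. Proof of Lemma 1

*Proof.* For each link $l$, define
$$M_l=\sum_t\big(r(S_t,l,t)-g(S_t,l)\big),\qquad M'_l=\sum_tr(b_t,l,t)-T\sum_Sp^*_S\,g(S,l).$$
Then $|R_T-\bar R_T|\le\max_l|M_l|+\max_l|M'_l|$.

Each of these $2N$ sums is a martingale whose increments lie, conditionally, in an interval of length one. Each is therefore sub-Gaussian with variance proxy $T/4$. The tail bound $2e^{-2u^2/T}$ and a union bound give the first claim. The sub-Gaussian maximal inequality bounds the expectation of each maximum by $\sqrt{(T/2)\log 2N}$, which gives the second.

For (2), note that $\Gamma(x)^2/T\ge\min\{T,T^{1/3}\lambda^{2/3}\}\ge(\kappa K)^{1/3}\lambda$, while $\lambda+\log8N\le3K^{1/3}\lambda$ for $N\ge2$. □

### B. Proof of Theorem 1

*Proof.* Let $A$ be a deaf set of size $n$. Choose $w\in A$ and $h\notin A$, and put $k=\lfloor n/2\rfloor$. Define
$$\mathcal F=\{F\subseteq\mathcal N:\ w\in F,\ h\notin F,\ |F\cap A|>k\},\qquad M=|\mathcal F|.$$
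At least half of the subsets of $A\setminus\{w\}$ have size at least $k$, so $M\ge2^{N-3}\ge K/8$. Set
$$\lambda=\log(1/\delta),\qquad\gamma=\frac{\Gamma(M\lambda)}{32T}\le\frac1{32},\qquad\epsilon=\frac\gamma\rho.$$
For large $\kappa$ we have $\gamma T\ge1$.

**The instances.** For $F\in\mathcal F$ and $l\in S$, let
$$g_F(S,l)=\begin{cases}\frac12+\epsilon\,\mathbf 1\{|S\cap A|\le k\ \text{ or }\ S=F\},& l=w,\\[2pt] \frac34+\gamma\,\mathbf 1\{w\notin S\},& l\in A\setminus\{w\},\\[2pt] \frac14+\gamma\,\mathbf 1\{w\notin S\},& l\notin A.\end{cases}$$
Obtain $g_0$ by deleting the clause "or $S=F$". Obtain $g_+$ from $g_0$ by giving every link outside $A$ the constant success probability $3/4$. Write $P_F$, $P_0$ and $P_+$ for the laws of the run. The instance $g_0$ serves only as a reference and need not be reciprocal.

We check that $g_F$ and $g_+$ are $\rho$-reciprocal. Every link $j\ne w$ can change $g_F(\cdot,w)$ by $\epsilon$:

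- If $j\notin A$, toggle $j$ in $F$.
- If $j\in A\setminus\{w\}$, then $1\le k\le n-1$. Take $S$ containing $w$ and $h$ but not $j$, with $|S\cap A|=k$, and add $j$.

Now let $w\in U\ne\mathcal N$. In $g_F$ we get $\Delta(U)=\epsilon$ and $\Delta(\mathcal N\setminus U)=\gamma$. The same holds in $g_+$ unless $A\subseteq U$, in which case both quantities vanish.

**Two regret bounds.** Let $Y$ and $Z$ count the rounds in which $w$ and $h$, respectively, are silent.

In $g_+$, playing $\mathcal N$ shows that $v^*\ge1/2$. Considering link $w$,
$$Y\ge T/8\quad\Longrightarrow\quad\bar R_T\ge\frac T2-\frac{7T}8\Big(\frac12+\epsilon\Big)\ge\frac T{32}\ge\frac{\gamma T}8.\tag{3}$$

In $g_F$, playing $\mathcal N$ with probability $3/4$ and $\mathcal N\setminus\{w\}$ otherwise shows that $v^*\ge(1+\gamma)/4$. Also $\sum_tg_F(S_t,h)\le(T-Z)/4+\gamma Y$. Hence $\bar R_T\ge\gamma(T/4-Y)+Z/4$, and
$$\bar R_T\ge\frac{\gamma T}8\quad\text{on the event}\quad E=\{Y<T/8\}\cup\{Z\ge4\gamma T\}.\tag{4}$$

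**Change of measure.** We claim that, on $g_+$ or on some $g_F$,
$$\Pr(\bar R_T\ge\gamma T/8)>2\delta.\tag{5}$$
If $P_+(Y\ge T/8)\ge1/2$, this follows from (3). Assume otherwise.

Under $g_+$ and $g_0$, the ACK laws of the links in $A$ coincide and depend only on $S_t\cap A$. By Remark 1, $Y$ has the same law under both instances. Thus $P_0(E)\ge1/2$.

Let $\tau$ be the round in which $h$ is silent for the $\lceil4\gamma T\rceil$-th time, or $T$ if there is no such round. The event $E$ is determined by the history up to $\tau$, because it holds whenever $\tau<T$.

Let $n_\tau(F)$ count the plays of $F$ up to $\tau$. No member of $\mathcal F$ contains $h$, so $\sum_Fn_\tau(F)\le5\gamma T$. Choose $F$ with $\mathbb E_0[n_\tau(F)]\le5\gamma T/M$.

We use the standard change-of-measure inequality [19, Lemma 1]. If two bandit instances differ only in the law of one arm, and $E$ is determined by the history up to a stopping time $\tau$, then the binary divergence between the two probabilities of $E$ is at most the expected number of plays of that arm up to $\tau$, times the divergence between its two laws. Here it gives
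$$\mathrm{kl}\big(P_0(E),P_F(E)\big)\le\mathbb E_0[n_\tau(F)]\ \mathrm{kl}\big(\tfrac12,\tfrac12+\epsilon\big)\le\frac{15\gamma^3T}{\rho^2M}\le\frac\lambda{20}.$$
We used $\mathrm{kl}(\frac12,\frac12+\epsilon)=-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$ and $\gamma^3\le\rho^2M\lambda/(32^3T)$.

Since $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$, it follows that $P_F(E)\ge\frac14\delta^{1/10}$. This exceeds $2\delta$ for $\delta\le1/16$, so (4) proves (5).

**Conclusion.** We have $\gamma T/8=\Gamma(M\lambda)/256$. By Lemma 1 with $\alpha=\delta$, and by (2) with $\kappa$ large, $|R_T-\bar R_T|\le\Gamma(M\lambda)/512$ except with probability $\delta$. Since $\Gamma(M\lambda)\ge\Gamma(K\lambda)/2$, part (a) follows.

For (b), apply (5) with $\delta=1/16$. As $\bar R_T\ge0$, we get $\mathbb E[\bar R_T]\ge\Gamma(M)/2048$. Lemma 1 and (2) with $\lambda=1$ transfer this bound to $\mathbb E[R_T]$.

For (c), repeat the proof with $\mathcal F=\{F\subseteq A:w\in F,\ |F|=k+1\}$, so that $M=\binom{n-1}{k}$. Every proper subset of such an $F$ has at most $k$ elements. Hence all the instances are monotone. □

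### C. Proof of Theorem 2

*Proof.* Let $h_1,h_2$ be the links without outgoing arcs, and let $A=\mathcal N\setminus\{h_1,h_2\}$. Choose distinct $w_1,w_2\in A$. List the subsets of $A$ of even size as $U_1,\dots,U_{M+2}$, where $M=2^{N-3}-2\ge\max\{14,K/16\}$. Put $\gamma=\Gamma(M)/(64T)$ and $\epsilon=\gamma/\rho$. Again $\gamma T\ge1$ for large $\kappa$.

**The instances.** For $x,y\in\{0,1\}^M$, let
$$\mathcal X_1=\{U_i:x_i=1\}\cup\{U_{M+1}\},\qquad\mathcal X_2=\{U_i:y_i=1\}\cup\{U_{M+2}\}.$$
For $l\in S$ and $j\in\{1,2\}$, define
$$g_{x,y}(S,l)=\begin{cases}\frac1{16}+\gamma\,\mathbf 1\{S\cap A\in\mathcal X_j\},&l=h_j,\\[2pt] \frac12+\epsilon\,\mathbf 1\{h_j\notin S\},&l=w_j,\\[2pt] \frac12+\epsilon\,\mathbf 1\{w_1\notin S\},&l\in A\setminus\{w_1,w_2\}.\end{cases}$$

Say that one link *affects* another if toggling the first can change the success probability of the second by at least $\epsilon$. By parity, every link in $A$ affects both $h_1$ and $h_2$. Also, $h_j$ affects $w_j$, and $w_1$ affects every link in $A\setminus\{w_1,w_2\}$. This relation is strongly connected. Hence $\epsilon\le\Delta(U)\le\gamma$ for every nonempty proper $U$, and $g_{x,y}$ is $\rho$-reciprocal.

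**What small regret requires.** Let $n_i$ count the rounds with $S_t\cap A=U_i$, and let $E_i=\{n_i\ge T/4\}$. Let $Z$ be the number of silent rounds of $h_1$ plus that of $h_2$.

Suppose that $i$ is the only index with $x_i=y_i=1$. Playing $U_i\cup\{h_1,h_2\}$ with probability $3/4$ and $\mathcal N$ otherwise gives $v^*\ge1/16+3\gamma/4$. Averaging over the two hidden links,
$$\min_l\sum_tg_{x,y}(S_t,l)\le\frac T{16}-\frac Z{32}+\frac\gamma2(T+n_i).$$
Therefore $\bar R_T\ge\gamma T/4-\gamma n_i/2+Z/32$, and
$$\bar R_T\le\gamma T/8\quad\Longrightarrow\quad E_i\ \text{ holds and }\ Z\le12\gamma T.\tag{6}$$

**A truncated run.** Modify the environment so that $w_j$ gains $\epsilon$ only during the first $z=\lceil12\gamma T\rceil$ silent rounds of $h_j$. The links receive the same tables and use the same rules. The real and truncated runs can be coupled to agree whenever $Z\le12\gamma T$ in the real run.

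Let $\Pi$ consist of the seed and all ACKs of the links in $A$. The tables of these links do not depend on $(x,y)$, so each $E_i$ is a fixed event in $\Pi$. Let $P_{x,y}$ be the law of $\Pi$ in the truncated run. It has two properties.

First, compare the truncated run with a run in which $w_1$ and $w_2$ never gain $\epsilon$. In the latter run, $\Pi$ has a law $Q$ that does not depend on $(x,y)$. At most $2z$ ACKs have different conditional laws, and $\mathrm{kl}(\frac12+\epsilon,\frac12)\le4\epsilon^2$. The chain rule and data processing give
$$\mathrm{KL}(P_{x,y}\|Q)\le8z\epsilon^2\le\frac{104\gamma^3T}{\rho^2}\le\frac M{2500}.\tag{7}$$

Second, with respect to the law of the seed times counting measure, $P_{x,y}$ has a density of the form
$$\alpha_x(\pi)\,\beta_y(\pi).\tag{8}$$
To see this, let $\omega_j$ be the ACK sequence of $h_j$, and write the probability of $(\pi,\omega_1,\omega_2)$ given the seed as a product over rounds and links. The factors for $h_1$ and $w_1$ depend only on $(\pi,\omega_1,x)$. Those for $h_2$ and $w_2$ depend only on $(\pi,\omega_2,y)$. The rest depend only on $\pi$. Summing over $\omega_1$ and $\omega_2$ gives (8).

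**The information bound.** This step follows [17]. Draw $\xi\in\{1,2\}^M$ and $u\in\{0,1\}^M$ uniformly and independently. Set $x_i=u_i\mathbf 1\{\xi_i=1\}$ and $y_i=u_i\mathbf 1\{\xi_i=2\}$. Independence of the $u_i$ and (7) give
$$\sum_iI(u_i;\Pi\mid\xi)\le I(u;\Pi\mid\xi)\le\mathbb E\,\mathrm{KL}(P_{x,y}\|Q)\le\frac M{2500}.\tag{9}$$

Fix $i$ and $\xi_{-i}$. Let $P^{ab}$ be the law of $\Pi$ when $(x_i,y_i)=(a,b)$ and the other coordinates are drawn as above. Given $\xi_{-i}$, the vectors $x_{-i}$ and $y_{-i}$ are independent. By (8), the densities therefore satisfy $p^{00}p^{11}=p^{10}p^{01}$. For the Hellinger distance $d(P,P')=\|\sqrt p-\sqrt{p'}\|_2$, this implies
$$d^2(P^{00},P^{11})=d^2(P^{10},P^{01})\le2d^2(P^{00},P^{10})+2d^2(P^{00},P^{01}).$$

If a uniform bit selects between $P$ and $P'$, its mutual information with the sample is at least $d^2(P,P')/4$. This follows from $\mathrm{KL}\ge d^2$ and the triangle inequality through $(P+P')/2$. Averaging over $\xi_i$ gives
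$$I(u_i;\Pi\mid\xi)\ge\tfrac1{16}\,\mathbb E_{\xi_{-i}}\,d^2(P^{00},P^{11}).$$
Total variation distance is at most $d$. By (9) and Jensen's inequality, the average of $|P^{11}(E_i)-P^{00}(E_i)|$ over $i$ and $\xi_{-i}$ is at most $4/50$.

At most four of the events $E_i$ can occur together, and
$$\mathbb E_{\xi_{-i}}P^{00}(E_i)=\Pr(E_i\mid u_i=0)\le2\Pr(E_i).$$
Thus the average of $P^{00}(E_i)$ is at most $8/M$. The average of $P^{11}(E_i)$ is then at most $8/14+4/50<3/4$.

Each $P^{11}$ is a mixture of laws $P_{x,y}$ in which $i$ is the only index with $x_i=y_i=1$. Hence $P_{x,y}(E_i)<3/4$ for some such $i,x,y$. By (6) and the coupling, the real run on $g_{x,y}$ has $\bar R_T>\gamma T/8$ with probability at least $1/4$. So $\mathbb E[\bar R_T]\ge\Gamma(M)/2048$, and Lemma 1 completes the proof. □

### D. Proof of Theorem 3

*Proof.* Order the components $C_1,\dots,C_q$ so that arcs between components go from lower to higher index. Choose $l_i\in C_i$.

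Instance $k$ is defined as follows. For $i\le k$, a transmission of $l_i$ succeeds with probability $\mu^i$ if $l_1,\dots,l_{i-1}$ are silent, and fails otherwise. All other links always succeed. This instance is monotone.

Let $l_1,\dots,l_k$ take turns with shares proportional to $\mu^{-i}$, while all other links always transmit. This shows that $v^*\ge(\sum_{i\le k}\mu^{-i})^{-1}\ge(1-\mu)\mu^k$.

No arc enters $C_1\cup\dots\cup C_i$. The ACK laws in this set depend only on the activity within it, and they are the same in all instances $k\ge i$. Let $a_i$ be the expected number of rounds in which $l_i$ transmits and $l_1,\dots,l_{i-1}$ are silent. Then $a_i$ has the same value in all instances $k\ge i$.

These rounds are disjoint for different $i$, so instance $q$ gives $\sum_ia_i\le T$. Choose $k$ with $a_k\le T/q$. In instance $k$, the expected number of successes of $l_k$ is at most $\mu^kT/q\le Tv^*/(q(1-\mu))$. □

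### E. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By the Hoeffding inequality, a Hamming ball of radius $m/8$ covers at most a fraction $e^{-m/16}$ of $\{0,1\}^{m/2}$. The greedy Gilbert–Varshamov construction thus gives at least $e^{m/16}\ge2^L$ words at pairwise distance at least $m/8$. Keep $2^L$ of them, and replace each $0$ by $01$ and each $1$ by $10$. The resulting words have weight $m/2$ and pairwise distance at least $m/4$.

Suppose that $g(S^1,l)-g(S^0,l)\ge\eta$. Given ACKs $r_1,\dots,r_m$, the decoder outputs a word $\mathbf c'$ that maximizes $\sum_sc'_sr_s$. For the opposite sign it minimizes this sum, and the analysis is symmetric.

Let $\mathbf c'\ne\mathbf c$ be at distance $D\ge m/4$ from $\mathbf c$. The sum $\sum_s(c_s-c'_s)r_s$ has $D$ independent terms with nonzero coefficients, each in an interval of length one. Because the weights are equal, its mean is at least $D\eta/2$. It is therefore nonpositive with probability at most $e^{-D\eta^2/2}\le e^{-5L}$. The error probability is at most $2^Le^{-5L}\le2^{-6L}\le\delta^6$. □

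*Proof of Lemma 3.* Since a frame fits in $T\le2^L$ rounds, we have $2^N\le2^L$ and $m+2\le2^L$. Thus every message fits in a packet.

All estimates from Step 1 are within $\eta$ of their means except with probability $2NKe^{-2m\eta^2}\le\delta^6$. On this event, the true difference at each context is at least $\eta$ in magnitude and has the stored sign. If $j\to l$ is not an edge, toggling $j$ never changes $g(\cdot,l)$ by more than $5\eta$.

We next follow the algorithm up to the first decoding error.

- In Step 3, the CTS in the rounds used by $l$ is $W_{jl}$ or $W_{jl}\cup\{j\}$, according to the symbol sent. So Lemma 2 applies. Each sweep carries every known context at least one edge further. After $N$ sweeps, each link knows all edges inside its component of $G$, and knows only true edges. It therefore computes its component correctly.
- In Step 4, the joining links are consequently either nobody or exactly one component $C$. In the rounds with $W=V\cup(W_{jl}\setminus C)$, the CTS is again $W_{jl}$ or $W_{jl}\cup\{j\}$. So Lemma 2 applies. After $N$ sweeps, all counts of $C$ have reached all its members.

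There are at most $T^2$ decodings. A union bound over the first error shows that the total failure probability is at most $(T^2+1)\delta^6\le\delta/2$.

It remains to prove the inequality. If no edge of $G$ enters a set $U$, toggling the outside links one at a time shows that $\Delta(U)\le5N\eta$.

Let $U$ consist of $C$ and all links with a path to $C$, and let $U'=U\setminus C$. No edge enters $U$. No edge enters $U'$ either, since an edge from $C$ to $U'$ would place its head in $C$. For $l\in C$, the sets $S\cap U$ and $S\cap C$ agree outside $U'$. Hence
$$\begin{aligned}|g(S,l)-g(S\cap C,l)|&\le|g(S,l)-g(S\cap U,l)|+|g(S\cap U,l)-g(S\cap C,l)|\\&\le\Delta(U)+\Delta(\mathcal N\setminus U')\\&\le\Delta(U)+\rho\,\Delta(U')\le10\rho N\eta.\end{aligned}$$
Adding the estimation error $\eta$ proves the claim. □

### F. Proof of Theorem 4

*Proof.* We first analyze Step 5. Suppose that it starts after $T_0$ rounds, and that every group $C$ satisfies $|g(S,l)-\hat g(S\cap C,l)|\le\beta$ for all $S$ and all $l\in C$.

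The law of $S\cap C$ under $\mathbf p^*$ has estimated value at least $v^*-\beta$, and so does $\hat{\mathbf p}$. Rounding loses at most $2^N$ rounds. Whatever the other groups do, each $l\in C$ has
$$\sum_{t>T_0}g(S_t,l)\ge\sum_{t>T_0}\hat g(S_t\cap C,l)-\beta T'\ge T'(v^*-2\beta)-2^N.$$
Therefore
$$\bar R_T\le T_0+2^N+2\beta T.\tag{10}$$

**(a)** Algorithm 1 has $T_0=(1+2N^4)m2^N=O(N^4KL/\eta^2)$, and Lemma 3 gives $\beta=11\rho N\eta$. With $\eta=N(KL/(\rho T))^{1/3}$, (10) becomes
$$\bar R_T\le O\big(N^2(KL)^{1/3}(\rho T)^{2/3}\big).$$

**(b)** Run Step 1. Then all links simultaneously announce their $2^N$ counts in binary by switching on and off, which takes $2^NL$ rounds. Now every link knows the estimates of $A$, and the links in $B$ know all estimates.

Using a common tie-breaking rule, all links find a triple $(l,S^0,S^1)$ that maximizes $\hat g(S^1,l)-\hat g(S^0,l)$ subject to $l\in A$ and $S^0\cap A=S^1\cap A$. Assume that all estimates are within $\eta$ of their means.

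- If the maximum is below $3\eta$, then $\Delta(A)\le5\eta$ and $\Delta(B)\le5\rho\eta$. The links commit in the two groups $A$ and $B$, and (10) holds with $\beta=6\rho\eta$.
- Otherwise, $g(S^1,l)-g(S^0,l)\ge\eta$. The links in $B$ compute the schedule of Step 5 for the single group $\mathcal N$. It consists of $2^N$ nonnegative integers smaller than $T$. They send these to $l$ as packets, playing $S^{c_s}\cap B$ for symbol $c_s$ while $A$ plays $S^0\cap A$. Link $l$ decodes by Lemma 2 and announces the schedule to $A$ in $2^NL$ rounds. Then (10) holds with $\beta=\eta$.

In both cases $T_0\le2^{N+1}(m+L)=O(KL/\eta^2)$. The failure probability is at most $(1+2^N)\delta^6\le\delta/2$. With $\eta=(KL/(\rho T))^{1/3}$, we obtain $\bar R_T\le O((KL)^{1/3}(\rho T)^{2/3})$.

Finally, put $\lambda=\log(1/\delta)\ge1$, so that $L\le3\lambda$. In either part, if $\eta>1$, or $T_0>T$, or $T<K\lambda$, the claimed bound follows from $R_T\le T$. Otherwise, Lemma 1 with $\alpha=\delta/2$ and (2) with $\kappa=1$ show that $R_T\le\bar R_T+3\Gamma(K\lambda)$ except with probability $\delta/2$. Combining this with $R_T\le T$ proves both parts. □

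### G. Proof of Theorem 5

*Proof.* We may assume $K\le T$. Put $\Lambda=4\log(1/\delta)$. The algorithm has play rounds and synchronization rounds. In play rounds all links choose the same CTS, so they all know the number $n(S)$ of plays of each $S$.

Whenever $n(S)$ reaches a power of two, the links synchronize their ACK counts from the plays of $S$. Each link holds a table of $N$ counts, with entries marked "unknown" where necessary. All links announce their tables in binary and merge what they sense, $N$ times in a row. Since $H$ is strongly connected, all tables are then complete. There are at most $K(1+\log_2T)$ synchronizations, and they take $O(N^2K\log^2T)$ rounds in total.

Let $\bar n(S)\ge n(S)/2$ be the count at the last synchronization of $S$, and let $\hat g$ be the corresponding empirical mean. Define
$$u_t(S,l)=\min\Big\{1,\ \hat g(S,l)+\sqrt{\Lambda/\bar n(S)}\Big\},$$
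with $u_t(S,l)=1$ for unplayed $S$. In a play round, the links compute the same maximizer $\mathbf p_t$ of $\min_l\sum_Sp_Su_t(S,l)$. They draw $S_t\sim\mathbf p_t$ from a fresh part of the shared seed.

By the Hoeffding inequality, all estimates are within $\sqrt{\Lambda/\bar n(S)}$ of their means except with probability $2NKTe^{-2\Lambda}$. On this event $u_t\ge g$, so $\sum_Sp_{t,S}u_t(S,l)\ge v^*$ for every $l$. Also,
$$\sum_{\text{play }t}\big(u_t(S_t,l)-g(S_t,l)\big)\le K+\sum_S\sum_{n=1}^{n(S)}2\sqrt{2\Lambda/n}\le K+4\sqrt{2\Lambda KT}.$$

By the Azuma–Hoeffding inequality, except with probability $Ne^{-2\Lambda}$, every link $l$ satisfies
$$\sum_{\text{play }t}u_t(S_t,l)\ge\sum_{\text{play }t}\sum_Sp_{t,S}u_t(S,l)-\sqrt{T\Lambda}.$$
The two failure probabilities sum to at most $3T^3\delta^8\le\delta/2$. Outside these events, $\bar R_T\le O(\sqrt{KT\Lambda}+N^2K\log^2T)$. Lemma 1 with $\alpha=\delta/2$ gives the same bound for $R_T$. □
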